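\documentclass[10pt]{amsart}
\usepackage[letterpaper,margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Loss}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ee}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the Sharpness of Grokking with a Fixed Kernel}
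\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Amir constructed fixed-kernel gradient flows whose evaluation accuracy
rises abruptly after an arbitrarily long delay. His training inputs lie
outside the support of the evaluation law, and his population risk has
no sharp transition. We prove that abrupt grokking occurs for independent
samples from the evaluation law itself, from zero initialization and
without regularization. For every nonatomic binary task there are fixed
features for which all training examples are fitted in bounded time,
accuracy jumps from $o(1)$ to $1$ at a single time close to $T$, and
squared population risk falls from its initial value to $o(1)$ on the
time scale $T/\log T$. Under natural boundedness assumptions, no fixed
kernel admits a shorter scale. We determine all limiting transition
profiles of the risk on this scale: they are exactly those which extend
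to entire functions of exponential type at most $2/\pi$. This gives the
least possible width of a transition, including its leading constant.
\end{abstract}

\maketitle
\tableofcontents

\section{The problem of the transition width}

The learning curves of Power et al.~\cite{power} have two notable
properties. Generalization comes long after the training data have been
fitted, and it comes suddenly. The suddenness is often attributed to a
change in the features of the model~\cite{kumar,lyu}.

Amir~\cite{amir}, building on Litman and Guo~\cite{litman}, showed that
no such change is needed for a sudden rise in accuracy. In his two-mode
model, the delay tends to infinity and the duration of the rise tends to
zero. However, the training and evaluation inputs form disjoint sets.
Moreover, the population risk decays exponentially, on the time scale of
the delay itself. He asks which more general learning problems have a
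transition that is short compared with the delay. We treat the following
form of this question.

\begin{problem}[Transition-width problem]\label{prob}
For squared-loss gradient flow with a fixed kernel, determine
\begin{enumerate}[label=(\roman*)]
\item whether abrupt grokking occurs when the training sample is drawn
independently from the evaluation law,
\item whether population risk, and not only accuracy, can have a sharp
transition,
\item which shapes and widths such a transition can have.
\end{enumerate}
\end{problem}

The first two questions have affirmative answers, within a single model
(Theorem~\ref{thm:grok}). Its training margins are $1-e^{-t}+o(1)$. Its
accuracy is at most $2/\log T$ before a time $\tau\sim T$ and is equal
to $1$ afterwards. Its risk is $\frac12+o(1)$ before the transition and
$o(1)$ after it, and the transition takes place on the scale $T/\log T$.

We then answer the third question. Every fixed-kernel flow obeys a speed
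limit which excludes any shorter scale (Theorem~\ref{thm:speed}). A
nonnegative continuous function $\rho$, going from $\frac12$ to $0$,
arises as a limit
\[
 \rho(u)=\lim_{T\to\infty}\Risk_T\Bigl(T+\frac{uT}{\log T}\Bigr)
\]
if and only if it extends to an entire function of exponential type at
most $2/\pi$. All such profiles arise from independent samples of size
$T^{o(1)}$ (Theorem~\ref{thm:profiles}). Consequently, for risks which
do not rise above $\frac12$, the least time needed to pass from a plateau
above $(1-\delta)/2$ to a plateau below $\delta/2$ is
\[
 \bigl(\pi\,\mathfrak a(\delta)+o(1)\bigr)\frac{T}{\log T},
 \qquad
 \mathfrak a(\delta)=\log\frac1\delta-\frac12\log\log\frac1\delta+O(1)
 \quad(\delta\to0),
\]
where $\mathfrak a(\delta)$ is given by an extremal problem solved by
Eremenko and Yuditskii (Theorem~\ref{thm:width}).

Section~\ref{sec:speed} proves the speed limit.
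Sections~\ref{sec:synthesis}--\ref{sec:model} construct the models, and
Sections~\ref{sec:main} and~\ref{sec:width} draw the conclusions. As
in~\cite{amir}, the constructions are existence statements. The features
are designed for the task, using its labels, but they are chosen before
the sample is drawn.

\section{Preliminaries}

This section states the result that we strengthen and places it among
related work. It then defines the two classes of flows that we compare
and lists the classical analysis used in the proofs.

\subsection{Delay and sharpness in earlier work}

We write $\Loss$, $\Risk$ and $A$ for the training loss, the squared
population risk and the evaluation accuracy. Let $t_{\rm mem}(\eps)$ be
the first time at which $\Loss\leq\eps$, and let
$t_{\rm grok}(\eps,\delta)$ be the infimum of the times
$t\geq t_{\rm mem}(\eps)$ at which $A\geq1-\delta$.

\begin{theorem}[Amir {\cite[Section~12]{amir}}]\label{quoted:amir}
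Fix $a,b,\kappa_f>0$ and $b^2<2\eps<a^2+b^2$. There is a family of affine
models, with training targets $a,b$ and kernel eigenvalues
$\kappa_f,\kappa_s$, which behaves as follows as $\kappa_s\to0$. The time
$t_{\rm mem}(\eps)$ stays bounded. Accuracy passes from $0$ to $1$ on an
interval whose endpoints are $(\log2)/\kappa_s+o(1)$. The risk is
$\frac{14}{3}e^{-2\kappa_st}+\frac1{32}e^{-2\kappa_ft}$, and it varies by
$o(1)$ on that interval.
\end{theorem}

Delayed generalization in linear estimators was analyzed by Levi, Beck
and Bar-Sinai~\cite{levi}. For independent samples, Xu, Vardi and
Safran~\cite{xvs} proved arbitrarily long delays in ridge regression,
using random initialization and weight decay. Delays without weight decay
were obtained by Gning and Dohmatob~\cite{gning} for a bilinear model, and
by Vedantam et al.~\cite{vedantam} for linear classifiers with
exponential loss. These works are mainly concerned with the length of
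the delay.

Lyu et al.~\cite{lyu} proved that homogeneous networks with large
initialization and small weight decay pass from the kernel regime to the
rich regime between times $(1-c)T$ and $(1+c)T$, for every fixed $c>0$.
Their kernels evolve. Chen et al.~\cite{chen} designed linear problems
whose risk rises and falls in a prescribed pattern as a function of
dimension. We know of no earlier determination of the possible widths or
shapes of a fixed-kernel transition in time.

\subsection{Fixed kernels and sampled tasks}

Our impossibility results concern the following large class.

\begin{definition}\label{def:flow}
A \emph{fixed-kernel flow} consists of a nonnegative convex quadratic
polynomial $\Loss$ on $\R^d$, a solution of
$\dot\theta=-\nabla\Loss(\theta)$, and an affine residual map
$e(\theta)=e_0+J_E\theta$ into a real Hilbert space. We put
\[
 \Risk(t)=\tfrac12\norm{e(\theta(t))}^2,
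 \qquad
 \Lambda=\norm{J_E}^2\,\Loss(\theta(0)).
\]
A family of such flows, indexed by $T\to\infty$, is \emph{moderate} if
$\sup_T\sup_{t\geq0}\Risk_T(t)<\infty$ and $\Lambda_T\leq T^{o(1)}$.
\end{definition}

This allows any training set, evaluation law, initialization and weight
decay. A constant preconditioner is absorbed by a linear change of
parameters. A condition on $\Lambda$ is needed to fix the unit of time,
since multiplying $\Loss$ by a constant changes the speed of the flow.
The family in Theorem~\ref{quoted:amir} is moderate, with
$T=(\log2)/\kappa_s$.

Our constructions belong to a much smaller class. A \emph{task} is a
nonatomic probability space $(\mathcal Z,\mu)$ with a measurable label
$y:\mathcal Z\to\{-1,1\}$. Given a bounded measurable map
$\phi:\mathcal Z\to\R^d$ and independent samples $z_1,\ldots,z_n$ from
$\mu$, we run gradient flow from $\theta(0)=0$ on
\[
 \Loss(\theta)=\frac1{2n}\sum_{i=1}^n
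 \bigl(\ip{\theta}{\phi(z_i)}-y(z_i)\bigr)^2 .
\]
Here $J_E\theta=\ip{\theta}{\phi(\cdot)}\in L^2(\mu)$. In terms of the
margin $m(t,z)=y(z)\ip{\theta(t)}{\phi(z)}$, we have
\[
 \Risk(t)=\frac12\int(m(t,z)-1)^2\dd\mu(z),
 \qquad A(t)=\mu\{z:m(t,z)>0\}.
\]
In particular $\Risk(0)=\frac12$. An estimate holds \emph{with high
probability} if it holds, with deterministic error bounds, on events
whose probabilities tend to $1$ as $T\to\infty$.

\begin{definition}\label{def:mem}
A \emph{memorizing family} for a task consists of deterministic feature
maps $\phi_T:\mathcal Z\to\R^{d_T}$ and sample sizes $n_T$ with the
following properties. The numbers $n_T$, $d_T$ and $\sup|\phi_T|$ are at
most $T^{o(1)}$, one has $\norm{J_E}\leq2$, and with high probability
\[
 \sup_{t\geq0}\ \max_{i\leq n_T}\bigl|m(t,z_i)-(1-e^{-t})\bigr|=o(1).
\]
\end{definition}

For such a family, $\Lambda_T\leq2$. With high probability, the training
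accuracy equals $1$ from any fixed positive time onwards, and
\[
 t_{\rm mem}(\eps)=\tfrac12\log\frac1{2\eps}+o(1)
 \qquad\text{for every fixed }0<\eps<\tfrac12 .
\]

We shall use a diagonal argument several times. Suppose that, for each
$\eps>0$ and all sufficiently large $T$, some construction has sizes at
most $T^\eps$, errors at most $\eps$ and failure probability at most
$\eps$. Letting $\eps$ decrease slowly with $T$ then gives sizes
$T^{o(1)}$ and, with high probability, errors $o(1)$.

\subsection{Some results on entire functions}

Let $\mathcal B_\sigma$ be the space of entire functions of exponential
type at most $\sigma$ which are bounded on $\R$. We identify them with
their restrictions to $\R$. The \emph{spectrum} of a function is the
support of its Fourier transform, with the convention that
$e^{i\omega u}$ has spectrum $\{\omega\}$.

\begin{theorem}[Akhiezer; see {\cite[Section~7.5]{boas}}]
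\label{quoted:akhiezer}
If $g\in\mathcal B_{2\sigma}$ is nonnegative on $\R$, then $g=|h|^2$ on
$\R$ for some $h\in\mathcal B_\sigma$.
\end{theorem}

\begin{theorem}[Trapezoidal rule {\cite[Theorem~5.1]{tw}}]
\label{quoted:trap}
Let $F$ be analytic in $|\Im x|<1$ and tend to zero uniformly there as
$|x|\to\infty$. Suppose that $\int_\R|F(x+iy)|\dd x\leq M$ for $|y|<1$.
Then, for $h>0$,
\[
 \Bigl|h\sum_{j\in\mathbb Z}F(jh)-\int_\R F\Bigr|
 \leq\frac{2M}{e^{2\pi/h}-1}.
\]
\end{theorem}

\begin{theorem}[Eremenko and Yuditskii
{\cite[Theorems~2 and~3 and their proofs]{ey}}]\label{quoted:ey}
Let $L(a)$ be the least uniform error in approximating
$\operatorname{sgn}x$ on $\{x\in\R:|x|\geq a\}$ by functions in
$\mathcal B_1$. The function $L$ is continuous and strictly decreasing,
takes every value in $(0,1)$, and satisfies
$L(a)\sim\sqrt{2/(\pi a)}\,e^{-a}$ as $a\to\infty$. The extremal function
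is real, odd and monotone on $[-a,a]$. In particular, it is bounded by
$1+L(a)$ on $\R$.
\end{theorem}

Fix an even, nonnegative, smooth function of integral $1$ supported in
$[-\frac12,\frac12]$, and let $\beta$ be the square of its Fourier
transform. Then $\beta$ is an even Schwartz function in $\mathcal B_1$,
with $0\leq\beta\leq1$ and $\beta(0)=1$. Put
\[
 \Theta(u)=\int_{-\infty}^u\beta\Big/\int_\R\beta .
\]
The function $\Theta\in\mathcal B_1$ increases strictly from $0$ to $1$,
and $\Theta(0)=\frac12$. If $h\in\mathcal B_\sigma$ and $U>0$, then
$\beta(\cdot/U)h$ is a Schwartz function with spectrum in
$[-\sigma-1/U,\sigma+1/U]$. This follows from Bernstein's inequality and
the Paley--Wiener theorem~\cite{boas}.

\section{A speed limit for population risk}\label{sec:speed}

The dissipation bound of~\cite[Section~4]{amir} limits the displacement
of the outputs up to time $t$ to a multiple of $\sqrt{\Lambda t}$. For a
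fixed kernel, such a bound persists at complex times. We interpolate
between it and the bound for the risk at real times. From now on we write
$\ell=\log T$.

\begin{lemma}\label{lem:strip}
Let $M>0$ and $\Lambda\geq0$. Let $h$ be an entire function such that
$|h|\leq M$ on $[0,\infty)$ and $|h(z)|\leq2M+4\Lambda|z|$ for
$\Re z\geq0$. Then
\[
 t|h'(t)|\leq8M\log(3+4\Lambda t/M)\qquad(t>0).
\]
Suppose that functions $h_T$ satisfy these hypotheses with a common $M$
and with $\Lambda_T\leq T^{o(1)}$. Then every sequence $T\to\infty$ has a
subsequence along which $u\mapsto h_T(T+uT/\ell)$ converges locally
uniformly on $\C$ to an element of $\mathcal B_{2/\pi}$.
\end{lemma}

\begin{proof}
Fix $t>0$ and put $\Omega=3+4\Lambda t/M$. On the right half-plane,
$|1+z/t|\geq\max\{1,|z|/t\}$. Thus $h(te^\zeta)/(1+e^\zeta)$ is bounded
by $M\Omega$ for $|\Im\zeta|\leq\pi/2$, and by $M$ for real $\zeta$. The
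three-lines theorem, applied in each half of the strip, gives
\begin{equation}\label{eq:strip}
 |h(te^\zeta)|\leq M\,|1+e^\zeta|\,\Omega^{2|\Im\zeta|/\pi}
 \qquad(|\Im\zeta|\leq\pi/2).
\end{equation}
Cauchy's estimate on the circle $|\zeta|=1/\log\Omega<1$ gives the first
assertion, since $(1+e)e^{2/\pi}<8$.

For the second, take $t=T$ and
$\zeta=\log(1+u/\ell)=u/\ell+O(\ell^{-2})$. Since
$\log\Omega\leq(1+o(1))\ell$, inequality~\eqref{eq:strip} gives
\[
 |h_T(T+uT/\ell)|\leq(2M+o(1))\,e^{2|\Im u|/\pi},
\]
locally uniformly in $u\in\C$. Montel's theorem completes the proof.
\end{proof}

\begin{theorem}[Speed limit]\label{thm:speed}
If a fixed-kernel flow satisfies $\Risk\leq M$ on $[0,\infty)$, with
$M>0$, then
\[
 |\Risk'(t)|\leq\frac{8M}{t}\log\Bigl(3+\frac{4\Lambda t}{M}\Bigr)
 \qquad(t>0).
\]
For a moderate family, every sequence $T\to\infty$ has a subsequence
along which $\Risk_T(T+uT/\ell)$ converges locally uniformly to an
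element of $\mathcal B_{2/\pi}$.
\end{theorem}

\begin{proof}
Let $\theta^*$ minimize $\Loss$. Let $\lambda_j\geq0$ be the eigenvalues
of the Hessian, and let $c_j$ be the coordinates of $\theta^*-\theta(0)$
in an orthonormal eigenbasis. The coordinates of $\theta(z)-\theta(0)$
are the entire functions $(1-e^{-\lambda_jz})c_j$. For $\Re w\geq0$ we
have $|1-e^{-w}|\leq\min\{2,|w|\}$. Hence
\begin{equation}\label{eq:growth}
 \norm{\theta(z)-\theta(0)}^2\leq2|z|\sum_j\lambda_jc_j^2
 \leq4|z|\,\Loss(\theta(0))\qquad(\Re z\geq0).
\end{equation}
Extending the inner product bilinearly makes $\Risk$ an entire function.
On the right half-plane,
\[
 |\Risk(z)|\leq\tfrac12\norm{e(\theta(z))}^2
 \leq\norm{e(\theta(0))}^2+\norm{J_E}^2\norm{\theta(z)-\theta(0)}^2
 \leq2M+4\Lambda|z|.
\]
Lemma~\ref{lem:strip} now applies.
\end{proof}

\begin{corollary}\label{cor:frozen}
In a moderate family, the total variation of $\Risk_T$ on
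$[T-w_T,T+w_T]$ tends to zero whenever $w_T=o(T/\log T)$.
\end{corollary}

\begin{proof}
On this interval $|\Risk_T'|=O(\ell/T)$.
\end{proof}

\begin{remark}
The last assertion of Theorem~\ref{quoted:amir} is therefore forced in
every moderate family. The constancy of the Jacobians is essential here.
Take one parameter, with training output $\theta/\sqrt T$, evaluation
output $\Theta(\theta-(1-e^{-1})\sqrt T)$, and both targets equal to $1$.
Both Jacobians are bounded, and $\theta(t)=\sqrt T(1-e^{-t/T})$. Thus
$\Risk(T+u\sqrt T)\to\frac12(1-\Theta(u/e))^2$, which is a transition on
the scale $\sqrt T$.
\end{remark}

\section{Spectral synthesis of a transition}\label{sec:synthesis}

We begin the converse by writing a band-limited curve, in logarithmic
time, as a short sum of spectral modes. The principle is familiar from
the Mellin analysis of Laplace inversion~\cite{mp,es}: producing
$s^{i\zeta}$ from decaying exponentials costs a factor of about
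$e^{\pi|\zeta|/2}$. By~\eqref{eq:growth}, amplitudes up to about
$\sqrt T$ are available at time $T$. This suggests the bandwidth
$\ell/\pi$.

A curve $f:\R\to\R^3$ is \emph{admissible} if $f(-\infty)=0$ and $f'$ is
a Schwartz function with spectrum in $[-\sigma,\sigma]$ for some
$\sigma<1/\pi$. Until the end of Section~\ref{sec:model}, we fix such a
curve and a number $\gamma$, and put
\[
 N=T^\gamma,\qquad 0<8\gamma<1-\pi\sigma .
\]
Constants may depend on $f$ and $\gamma$, and $T$ is taken sufficiently
large. The variable $s$ will represent the slow time $t/T$.

\begin{proposition}\label{prop:synthesis}
There is a function $p(s)=\sum_{j=1}^rv_j(1-e^{-\lambda_js})$, with the
$v_j$ in the linear span of $f(\R)$, such that
\begin{equation}\label{eq:sizes}
 r\leq\ell^3,\qquad N^{-1}\leq\lambda_j\leq N,\qquad
 \sum_j|v_j|\leq\sqrt T\,N^{-4},
\end{equation}
and
\begin{equation}\label{eq:p}
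 \sup_{s>0}|p(s)-f(\ell\log s)|\leq C\ell^{-2},\qquad
 \int_0^\infty|p'|\leq C,\qquad
 \int_0^\infty\bigl(|p'|^2+|p''|^2\bigr)\leq C\ell^4N^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put
\[
 P(s)=\int_{-\infty}^{\ell\log s}f'(u)\,e^{-u^2/\ell^2}\dd u .
\]
Then $|P(s)-f(\ell\log s)|\leq\ell^{-2}\int u^2|f'(u)|\dd u$, and
\[
 sP'(s)=\ell f'(\ell\log s)\,e^{-(\log s)^2}.
\]
It follows that $\int|P'|\leq\int|f'|$ and $|P'|+|P''|\leq C\ell^2$.

Write $f'(u)=\int\chi(\omega)e^{i\omega u}\dd\omega$, with $\chi$
supported in $[-\sigma,\sigma]$. Define entire functions
\[
 G(\zeta)=\frac{\ell}{2\sqrt\pi}\int\chi(\omega)
 e^{-(\zeta-\ell\omega)^2/4}\dd\omega,
 \qquad
 V(x)=\int_\R\frac{G(\zeta)\,e^{-i\zeta x}}{\Gamma(1-i\zeta)}\dd\zeta .
\]
Since $\chi(-\omega)=\overline{\chi(\omega)}$, the values of $V$ on $\R$
are real, and they lie in the span of $f(\R)$. The Gaussian Fourier
integral gives $sP'(s)=\int_\R G(\zeta)s^{i\zeta}\dd\zeta$.

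For fixed real $\kappa$, Stirling's formula gives
\[
 |\Gamma(1+\kappa-i\nu)|^{-1}
 \leq C_\kappa(1+|\nu|)^{|\kappa|}e^{\pi|\nu|/2}\qquad(\nu\in\R).
\]
Move the contour defining $V$ to $\zeta=\nu\pm i\kappa$, and use
$|\nu|\leq\sigma\ell+|\nu-\ell\omega|$ under the Gaussian integral.
Choosing the sign opposite to that of $x$, we obtain, for every
$\kappa>0$,
\begin{equation}\label{eq:V}
 |V(x+iy)|\leq C_\kappa\,\ell^{1+\kappa}\,T^{\sigma(\pi/2+|y|)}
 e^{-\kappa|x|}\qquad(x\in\R,\ |y|\leq1).
\end{equation}
Euler's integral reads
$\int_\R e^{x-se^x}e^{-i\zeta x}\dd x=\Gamma(1-i\zeta)s^{i\zeta-1}$.
By Fubini's theorem, $P'(s)=\int_\R e^{x-se^x}V(x)\dd x$. Since
$P(0+)=0$, it follows that
\begin{equation}\label{eq:laplace}
 P^{(k)}(s)=\int_\R\partial_s^k\bigl(1-e^{-se^x}\bigr)V(x)\dd x
 \qquad(k=0,1,2).
\end{equation}

For $|\Im x|\leq1$ we have $\Re e^x>0$. The integrands
in~\eqref{eq:laplace} are therefore bounded there by
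$2e^{2|\Re x|}|V(x)|$, uniformly in $s>0$. By~\eqref{eq:V} with
$\kappa=3$, their absolute integrals on horizontal lines are at most $T$.
Theorem~\ref{quoted:trap}, with step $\ell^{-2}$, replaces each integral
by a sum with error $O(Te^{-2\pi\ell^2})$.

Now discard the nodes with $|x|>\gamma\ell$. By~\eqref{eq:V} with
$\kappa=2+2/\gamma$, this changes each sum by
$O(\ell^{1+\kappa}T^{-3/2})$. The remaining nodes define $p$, with
\[
 \lambda_j=e^{j/\ell^2},\qquad v_j=\ell^{-2}V(j/\ell^2),
 \qquad|j|\leq\gamma\ell^3,
\]
and we have $|p^{(k)}-P^{(k)}|\leq1/T$ on $(0,\infty)$ for $k=0,1,2$.

By~\eqref{eq:V} with $\kappa=1$,
$\sum|v_j|\leq C\ell^2T^{\pi\sigma/2}$. After relabeling, this
gives~\eqref{eq:sizes}. The first estimate in~\eqref{eq:p} follows from
that for $P$. For the other two, compare with $P$ on $(0,N^2]$. For
$s>N^2$, use the bound $|p'(s)|+|p''(s)|\leq\sqrt T\,e^{-s/N}$, which
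follows from~\eqref{eq:sizes}.
\end{proof}

\section{Stability under sampling fluctuations}\label{sec:stability}

The sum $p$ is bounded, but its coefficients may be almost as large as
$\sqrt T$. A sample of size $T^{o(1)}$ perturbs the weights in the loss
by far more than $1/\sqrt T$. If each mode were carried by its own group
of examples, this could destroy the cancellation in $p$.

We avoid this by attaching the groups to the eigenvectors of an
observability Gramian. The sampling weights then commute with a Lyapunov
form of the flow. Choosing coordinates from Gramians is a classical
device in systems theory and filter design~\cite{moore,mullis}.

\begin{proposition}\label{prop:stable}
There are a symmetric $r\times r$ matrix $K$ with eigenvalues in
$[N^{-1},N]$, a vector $c\in\R^r$ with $|c|=1/N$, and a $3\times r$
matrix $B$ with the following properties. The range of $B$ lies in the
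span of $f(\R)$, and $\norm{BK^{-1/2}}\leq\sqrt T\,N^{-3/2}$. For every
diagonal matrix $D$ with $\norm{D-I}\leq N^{-6}$, the solution of
\[
 X_D'=KD(c-X_D),\qquad X_D(0)=0,
\]
and the output $p_D=BK^{-1}X_D$ satisfy
\begin{equation}\label{eq:stable}
 \sup_{s\geq0}|X_D(s)-c|\leq\frac4N,\qquad
 \int_0^\infty|X_D'|\leq4N,\qquad
 \int_0^\infty|p_D'-p'|\leq\frac1N .
\end{equation}
\end{proposition}

\begin{proof}
Start with $K=\operatorname{diag}(\lambda_j)$ and
$c=(1,\ldots,1)/(N\sqrt r)$. Let $B$ have columns
$N\sqrt r\,\lambda_jv_j$. Then
\[
 p'(s)=Be^{-sK}c .
\]
By~\eqref{eq:sizes}, we have $\norm B\leq\sqrt T$ and
$\norm{BK^{-1/2}}\leq\sqrt T\,N^{-3/2}$. Define
\[
 Q=\int_0^\infty e^{-sK}B^\top Be^{-sK}\dd s,
 \qquad\text{so that}\qquad KQ+QK=B^\top B .
\]
Make an orthogonal change of coordinates in $\R^r$ which diagonalizes
$Q$, and keep the names $K,c,B,Q$. All the preceding identities and
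bounds are preserved.

Let $D$ be diagonal in the new coordinates, with $\norm{D-I}\leq N^{-6}$.
Put $q=D(c-X_D)$ and $q_0=e^{-sK}c$. Then
\[
 q'=-DKq,\qquad q(0)=Dc,\qquad X_D'=Kq,\qquad p_D'=Bq .
\]
Since $\ip q{D^{-1}q}'=-2\ip q{Kq}\leq-N^{-1}\ip q{D^{-1}q}$, we have
\begin{equation}\label{eq:decay}
 |q(s)|,\ |q_0(s)|\leq\frac2N\,e^{-s/(2N)} .
\end{equation}
This proves the first two bounds in~\eqref{eq:stable}.

The difference $\Delta=q-q_0$ satisfies
\[
 \Delta'=-DK\Delta+(D-I)q_0',\qquad\Delta(0)=(D-I)c .
\]
The matrix $QD^{-1}$ is diagonal and positive semidefinite. Put
\[
 \mathcal E(s)=\ip{\Delta(s)}{QD^{-1}\Delta(s)}+\int_0^s|B\Delta|^2 .
\]
The identity $2\ip\Delta{QK\Delta}=|B\Delta|^2$ gives
\[
 \mathcal E'=2\ip{\Delta}{QD^{-1}(D-I)q_0'} .
\]
Because the matrices are diagonal,
$\ip{(D-I)v}{QD^{-1}(D-I)v}\leq2N^{-12}\ip v{Qv}$ for every $v$.
Moreover, the definition of $Q$ gives
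\[
 \ip c{Qc}=\int_0^\infty|p'|^2,\qquad
 \ip{q_0'(s)}{Qq_0'(s)}=\int_s^\infty|p''|^2 .
\]
Both quantities are at most $C\ell^4N^2$, by~\eqref{eq:p}. Thus
$\mathcal E(0)^{1/2}\leq C\ell^2N^{-5}$, and the Cauchy--Schwarz
inequality gives $\mathcal E'\leq C\ell^2N^{-5}\mathcal E^{1/2}$.
Consequently $\mathcal E(s)^{1/2}\leq C\ell^2N^{-5}(1+s)$, and
\[
 \int_0^{N^2}|B\Delta|\leq N\,\mathcal E(N^2)^{1/2}\leq C\ell^2N^{-2}.
\]
By~\eqref{eq:decay}, the integral over $[N^2,\infty)$ is at most
$8\sqrt T\,e^{-N/2}$. Since $B\Delta=p_D'-p'$, the last bound
in~\eqref{eq:stable} follows.
\end{proof}

\section{A model without distribution shift}\label{sec:model}

We now place the slow system inside an arbitrary task. Most training
examples are fitted by features specific to them, a mechanism used in
models of memorization such as~\cite{sagawa,bayat}. A few rare groups
drive the slow system. One further group makes the margins of unseen
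examples slightly negative during the delay.

Put $n=\lceil N^{14}\rceil$. Since $\mu$ is nonatomic, we can partition
$\mathcal Z$ into
\begin{itemize}
\item one \emph{decoy cell} of measure $1/\ell$,
\item $r$ pairs of \emph{rare cells}, each cell having measure $1/N$,
\item $4n^3$ \emph{ordinary cells} of equal measure.
\end{itemize}
Assign to the $k$-th ordinary cell a vector $g_k=(1,\pm1,\pm1)$, using
each choice of signs equally often. Since $|c_j|\leq1$, there is an
orthonormal basis $\nu_j,\nu_j^\perp$ of $\R^2$ such that
\[
 (1,1)=\bar c_j\nu_j+c_j\nu_j^\perp,\qquad\bar c_j=(2-c_j^2)^{1/2}.
\]

The parameter is
$\theta=(\alpha,b,a,\xi)\in\R^{4n^3}\times\R\times\R^r\times\R^r$. Put
\[
 X=\sqrt{N/T}\,K^{1/2}\xi,\qquad E=\sqrt{N/T}\,BK^{-1/2}.
\]
Then $E\xi=BK^{-1}X$. Both $E$ and the map $\xi\mapsto X$ have norm at
most $1/N$. We prescribe margins which are constant on each cell:
\begin{align*}
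 m_k&=\sqrt n\,\alpha_k+h_k,\quad h_k=-b/\ell+\ip{g_k}{E\xi}
 &&\text{on the $k$-th ordinary cell},\\
 m_*&=\sqrt\ell\,b&&\text{on the decoy cell},\\
 \mathbf m_j&=\sqrt N\,a_j\nu_j+X_j\nu_j^\perp\in\R^2
 &&\text{on the two cells of the $j$-th pair}.
\end{align*}
These margins are linear in $\theta$. Multiplying their coefficient
vectors by $y(z)$ defines the feature map $\phi$. The sample size, the
dimension and $\sup|\phi|$ are at most $T^{43\gamma}$. We write
$\ee=(1,0,0)$.

\begin{proposition}\label{prop:model}
This model has $\norm{J_E}\leq2$. With high probability, the following
assertions hold uniformly in $t>0$ and in the cell.
\begin{enumerate}[label=(\roman*)]
\item The decoy cell and all rare cells meet the sample. The cells which
meet the sample have total measure at most $2/\ell$, and their margins
are $1-e^{-t}+o(1)$.
\item On an ordinary cell which does not meet the sample, the margin is
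\[
 h_k(t)=\ip{g_k}{f(\ell\log(t/T))}
 -\ell^{-3/2}\bigl(1-e^{-t}+o(1)\bigr).
\]
Moreover, $\dot h_k(t)=-\ell^{-3/2}(e^{-t}+o(1))$.
\item The risk is
$\Risk(t)=\frac12\bigl|f\bigl(\ell(t-T)/T\bigr)-\ee\bigr|^2+o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The sample.}
Consider the event on which no ordinary cell contains two sample points
and, for every other cell, the ratio of empirical to true measure is
within $N^{-6}$ of $1$. By a union bound and Chebyshev's inequality, its
complement has probability at most
\[
 \frac1{8n}+\frac{(2r+1)N^{13}}{n}=o(1).
\]
We work on this event. The cells meeting the sample have total measure at
most $1/\ell+2r/N+1/(4n^2)\leq2/\ell$. If $\mathcal I$ indexes the
ordinary cells among them, then
\[
 \Loss=\frac1{2n}\sum_{k\in\mathcal I}(m_k-1)^2
 +\frac{W_*}{2\ell}(m_*-1)^2
 +\frac1{2N}\sum_{j=1}^r
 \ip{\mathbf m_j-(1,1)}{W_j(\mathbf m_j-(1,1))}.
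\]
Here $|W_*-1|\leq N^{-6}$, and the $W_j$ are diagonal matrices with
$\norm{W_j-I}\leq N^{-6}$.

The terms $\sqrt n\,\alpha_k$, $\sqrt\ell\,b$ and $\sqrt N\,a_j\nu_j$
have disjoint supports. Their sum has squared $L^2$ norm at most
$(1+N^{-6})|\theta|^2$, under both $\mu$ and the empirical measure. The
remaining terms of the margin are pointwise $o(1)|\theta|$. Hence the
margin has $L^2$ norm at most $2|\theta|$ under both measures. The first
bound gives $\norm{J_E}\leq2$, and the second gives
$|\dot\theta(0)|\leq2$. If $H\succeq0$ is the Hessian of $\Loss$, then
$\dot\theta(t)=e^{-tH}\dot\theta(0)$, so that
\begin{equation}\label{eq:velocity}
 |\dot\theta(t)|\leq2\qquad(t\geq0).
\end{equation}

\emph{The slow coordinates.}
Put
\[
 \eta_j=\frac{\ip{\nu_j}{W_j\nu_j^\perp}}{\ip{\nu_j}{W_j\nu_j}},
 \qquad
 D_j=\min_{x\in\R}\ip{\nu_j^\perp+x\nu_j}{W_j(\nu_j^\perp+x\nu_j)} .
\]
The minimum is attained at $x=-\eta_j$. We have $|\eta_j|\leq2N^{-6}$ and
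$|D_j-1|\leq N^{-6}$, so Proposition~\ref{prop:stable} applies to
$D=\operatorname{diag}(D_j)$. Define a comparison path $\tilde\theta(t)$
by $\tilde X(t)=X_D(t/T)$, which determines $\tilde\xi$, and by
\[
 \tilde b=\ell^{-1/2},\qquad
 \sqrt N\,\tilde a_j=\bar c_j-\eta_j(\tilde X_j-c_j),\qquad
 \sqrt n\,\tilde\alpha_k=1+\ell^{-3/2}-\ip{g_k}{p_D(t/T)}
\]
for $k\in\mathcal I$, with $\tilde\alpha_k=0$ otherwise.

These choices minimize $\Loss$ over $(\alpha,b,a)$ for the given
$\tilde\xi$, and they make the ordinary and decoy terms of $\Loss$
vanish. The only nonzero component of $\nabla\Loss(\tilde\theta)$ is
therefore
\[
 \nabla_\xi\Loss(\tilde\theta)=(NT)^{-1/2}K^{1/2}D(\tilde X-c)
 =-\frac{\mathrm d\tilde\xi}{\mathrm dt}.
\]
Thus $\tilde\theta$ solves the gradient flow equation with the forcing
term $\frac{\mathrm d}{\mathrm dt}(\tilde\alpha,\tilde b,\tilde a,0)$.
We have $|\tilde\theta(0)|\leq2$, and $e^{-tH}$ is a contraction.
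Duhamel's formula, together with~\eqref{eq:p} and~\eqref{eq:stable},
gives
\[
 \sup_{t\geq0}|\theta(t)-\tilde\theta(t)|
 \leq2+\sqrt3\int_0^\infty|p_D'|+2N^{-13/2}\int_0^\infty|X_D'|\leq C .
\]
We apply the two maps of norm at most $1/N$ to $\xi-\tilde\xi$, and
use~\eqref{eq:p} and~\eqref{eq:stable} again. This yields
\begin{equation}\label{eq:slow}
 X(t)-c=O(1/N),\qquad E\xi(t)=f(\ell\log(t/T))+O(\ell^{-2}).
\end{equation}

\emph{The fast coordinates.}
Put $Y_j=\sqrt N\,a_j$. The gradient flow equations give
\begin{align*}
 \dot m_k&=-(m_k-1)+\dot h_k\qquad(k\in\mathcal I),\\
 \dot m_*&=-W_*(m_*-1)+\frac1{n\sqrt\ell}\sum_{k\in\mathcal I}(m_k-1),\\
 \dot Y_j&=-\ip{\nu_j}{W_j\nu_j}(Y_j-\bar c_j)
 -\ip{\nu_j}{W_j\nu_j^\perp}(X_j-c_j).
\end{align*}
In each line the last term is uniformly $o(1)$. This follows,
respectively, from~\eqref{eq:velocity}, from $\Loss\leq\frac12$, and
from~\eqref{eq:slow}. The relaxation rates are $1+o(1)$ and the initial
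values are zero. Hence $m_k$ and $m_*$ are $1-e^{-t}+o(1)$, and
$Y_j=\bar c_j(1-e^{-t})+o(1)$. Since $X_j$ and $c_j$ are $o(1)$, this
proves (i). The second equation also gives $\dot m_*=e^{-t}+o(1)$.

For $k\notin\mathcal I$, the coordinate $\alpha_k$ stays zero, so the
margin is $h_k=-\ell^{-3/2}m_*+\ip{g_k}{E\xi}$. Assertion (ii) follows
from~\eqref{eq:slow} and the bound $|E\dot\xi|\leq2/N$.

\emph{The risk.}
The cells in (i) have total measure $o(1)$ and bounded margins. For
$v\in\R^3$, the mean of $(\ip{g_k}v-1)^2$ over all ordinary cells is
$|v-\ee|^2$. Thus $\Risk(t)=\frac12|f(\ell\log(t/T))-\ee|^2+o(1)$.
Finally, $f$ is continuous with finite limits at $\pm\infty$, so
\[
 \sup_{t>0}\bigl|f(\ell\log(t/T))-f(\ell(t-T)/T)\bigr|\longrightarrow0 .
\]
This proves (iii).
\end{proof}

\section{Abrupt generalization and transition profiles}\label{sec:main}

It remains to choose the curve $f$. A scalar curve with one change of
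sign gives the strengthening of Theorem~\ref{quoted:amir}. Curves in
$\R^3$, obtained by factorization, give every risk profile allowed by
the speed limit.

\subsection{Simultaneous transitions of accuracy and risk}

\begin{theorem}[Abrupt grokking without distribution shift]
\label{thm:grok}
Every task has a memorizing family for which the following assertions
hold with high probability.
\begin{enumerate}[label=(\roman*)]
\item There is a time $\tau=T+o(T/\log T)$ such that
\[
 A(t)\leq\frac2{\log T}\quad(0\leq t<\tau),
 \qquad A(t)=1\quad(t>\tau).
\]
\item With $f_1(u)=\Theta(u/8)\bigl(2\Theta(u/8)-1\bigr)$, one has
\[
 \sup_{t\geq0}\Bigl|\Risk(t)-\tfrac12
 \bigl(1-f_1(\ell(t-T)/T)\bigr)^2\Bigr|=o(1).
\]
\end{enumerate}
In particular, for fixed $\eps\in(0,\frac12)$ and $\delta\in(0,1)$, the
time $t_{\rm mem}(\eps)$ is bounded and $t_{\rm grok}(\eps,\delta)=\tau$.
Whenever $\omega_T\to\infty$, the risk is $\frac12+o(1)$ for
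$t\leq\tau-\omega_TT/\log T$ and $o(1)$ for $t\geq\tau+\omega_TT/\log T$.
\end{theorem}

\begin{proof}
The function $f_1'$ is Schwartz, with spectrum in $[-\frac14,\frac14]$.
Since $\frac14<1/\pi$, the curve $f=f_1\ee$ is admissible. The function
$f_1$ is negative on $(-\infty,0)$, increases from $0$ to $1$ on
$[0,\infty)$, and satisfies $|f_1|\leq1$ and $f_1'(0)>0$.

Apply Proposition~\ref{prop:model} with a fixed small $\gamma$. Its third
assertion gives (ii). The range of $E$ lies in $\R\ee$, so all cells
which do not meet the sample have the same margin $h(t)$. We show that
$h$ changes sign exactly once.

We have $h(0)=0$. By Proposition~\ref{prop:model}(ii), $\dot h<0$ on
$(0,1]$, and
\[
 h(t)\leq-\ell^{-3/2}\bigl(1-e^{-1}+o(1)\bigr)<0\qquad(1\leq t\leq T).
\]
Thus $h<0$ on $(0,T]$. Fix $u_0>0$ such that $f_1'>0$ on $[0,u_0]$. For
$t\geq T+u_0T/\ell$, we have $h(t)\geq f_1(u_0)-o(1)>0$.

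The function $h$ is entire and is bounded by $2$ on $[0,\infty)$.
By~\eqref{eq:growth}, $|h(z)|\leq|\theta(z)|\leq\sqrt{2|z|}$ for
$\Re z\geq0$. Lemma~\ref{lem:strip} therefore applies, with $M=2$ and
$\Lambda=1$, along any sequence of samples in the events of
Proposition~\ref{prop:model}. Every subsequential limit of
$h(T+uT/\ell)$ equals $f_1$ on $\R$. Hence the convergence to $f_1$ is
locally uniform on $\C$, uniformly over these samples, and the
derivatives converge as well. For large $T$, it follows that $h$ is
strictly increasing on $[T,T+u_0T/\ell]$.

Thus $h$ has a unique positive zero $\tau$, which lies in this interval.
Since $u_0$ may be arbitrarily small, $\tau=T+o(T/\ell)$. Before $\tau$,
only cells meeting the sample can have positive margin. After $\tau$, all
cells have positive margin. This proves (i). The diagonal argument, with
$\gamma\to0$, produces a memorizing family.
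\end{proof}

\begin{remark}
The value $A=0$ of Theorem~\ref{quoted:amir} is impossible after
memorization of an independent sample. Almost surely, each
$y(z_i)\phi(z_i)$ lies in the support of the law of $y\phi$. If one
training margin is positive, the corresponding open half-space has
positive measure, and so $A>0$.
\end{remark}

\subsection{The classification of risk profiles}

A \emph{transition profile} is a continuous function
$\rho:\R\to[0,\infty)$ with $\rho(-\infty)=\frac12$ and
$\rho(+\infty)=0$.

\begin{theorem}[Classification of profiles]\label{thm:profiles}
For a transition profile $\rho$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some moderate family satisfies $\Risk_T(T+uT/\log T)\to\rho(u)$
for every $u\in\R$.
\item The function $\rho$ extends to an entire function of exponential
type at most $2/\pi$.
\item Every task has a memorizing family such that, with high
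probability,
\[
 \sup_{t\geq0}\Bigl|\Risk_T(t)
 -\rho\Bigl(\frac{t-T}{T}\log T\Bigr)\Bigr|=o(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If (c) holds, choose for each $T$ a sample satisfying the estimate. The
resulting family is moderate and satisfies (a). Theorem~\ref{thm:speed}
shows that (a) implies (b).

Assume (b). By Proposition~\ref{prop:model} and the diagonal argument, it
suffices to approximate $2\rho$ uniformly by functions $|f-\ee|^2$ with
$f$ admissible. As $\kappa\uparrow1$, the functions $\rho(\kappa\,\cdot)$
converge uniformly to $\rho$. We may therefore assume that
$\rho\in\mathcal B_{2\sigma}$ with $0<\sigma<1/\pi$.

Fix $\eps>0$ and put $\psi(u)=1-\Theta(\sigma(u+u_1))$. We have
$2\rho+\eps\geq1$ on some left half-line. On its complement,
$\psi^2\leq\eps$ once $u_1$ is large. Hence $2\rho+\eps-\psi^2\geq0$ on
$\R$, and Theorem~\ref{quoted:akhiezer} gives $h\in\mathcal B_\sigma$
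with
\[
 2\rho+\eps-\psi^2=|h|^2 .
\]
Put $\beta_U=\beta(\cdot/U)$. For large $U$, the curve
\[
 f=\bigl(1-\psi,\ \beta_U\Re h,\ \beta_U\Im h\bigr)
\]
is admissible, and
\[
 |f-\ee|^2=2\rho+\eps-(1-\beta_U^2)|h|^2 .
\]
Now $|h|^2\to\eps$ at $\pm\infty$, and $\beta_U\to1$ locally uniformly.
For large $U$ we thus have $0\leq(1-\beta_U^2)|h|^2\leq2\eps$ on $\R$.
Then $|f-\ee|^2$ is within $\eps$ of $2\rho$, which proves (c).
\end{proof}

\begin{remark}
The equivalence of (a) and (c) shows that distribution shift, weight
decay and nonzero initialization add no profiles. The constant $2/\pi$
does not depend on the usual normalizations. Summing the loss over the
sample, or scaling the features to have norm at most $1$, changes time in
a memorizing family by a factor $T^{o(1)}$. This leaves $\log T$
unchanged to first order.
\end{remark}

\section{The optimal width}\label{sec:width}

The classification reduces the question of the shortest transition to an
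extremal problem for entire functions. We make this reduction and read
off the constant.

Fix $0<\delta<\frac12$. A family has a \emph{$\delta$-transition of width
$w_T\geq0$} if
\[
 \sup_{t\geq0}\Risk_T(t)\leq\frac12+o(1),\qquad
 \inf_{0\leq t\leq T}\Risk_T(t)\geq\frac{1-\delta}2-o(1),\qquad
 \sup_{t\geq T+w_T}\Risk_T(t)\leq\frac\delta2+o(1).
\]
Let $\mathfrak a(\delta)$ be the solution $a$ of $L(a)=\delta/(1-\delta)$.
Theorem~\ref{quoted:ey} gives
\[
 \mathfrak a(\delta)=\log\frac1\delta-\frac12\log\log\frac1\delta+O(1)
 \qquad(\delta\to0).
\]

\begin{theorem}[Optimal width]\label{thm:width}
Every moderate family with a $\delta$-transition of width $w_T$ satisfies
\[
 \liminf_{T\to\infty}\frac{w_T\log T}{T}\geq\pi\,\mathfrak a(\delta).
\]
Conversely, every task has a memorizing family which has, with high
probability, a $\delta$-transition of width
$(\pi\,\mathfrak a(\delta)+o(1))\,T/\log T$.
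\end{theorem}

\begin{proof}
Suppose that $w_T\ell/T\to w<\infty$ along a sequence. By
Theorem~\ref{thm:speed}, we may assume that the rescaled risks converge
to some $\rho\in\mathcal B_{2/\pi}$. This function satisfies
\begin{equation}\label{eq:corridor}
 0\leq2\rho\leq1\ \text{on }\R,\qquad
 2\rho\geq1-\delta\ \text{on }(-\infty,0],\qquad
 2\rho\leq\delta\ \text{on }[w,\infty).
\end{equation}
In particular $w>0$. The function
\[
 x\longmapsto\frac{1-4\rho\bigl((w+\pi x)/2\bigr)}{1-\delta}
\]
belongs to $\mathcal B_1$ and is within $\delta/(1-\delta)$ of
$\operatorname{sgn}x$ for $|x|\geq w/\pi$. Hence
$L(w/\pi)\leq\delta/(1-\delta)$, that is, $w\geq\pi\,\mathfrak a(\delta)$.

Conversely, let $F$ be the extremal function of Theorem~\ref{quoted:ey}
for $a=\mathfrak a(\delta)$. Since $|F|\leq1/(1-\delta)$ on $\R$, the
function
\[
 \rho_0(u)=\tfrac14\bigl(1-(1-\delta)F(2u/\pi-a)\bigr)
\]
satisfies~\eqref{eq:corridor} with $w=\pi a$. To give it the required
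limits at infinity, fix $0<\kappa<1$ and put
\[
 \rho(u)=\beta(u/U)\,\rho_0(\kappa u)
 +\tfrac12\bigl(1-\beta(u/U)\bigr)\bigl(1-\Theta(u/2)\bigr).
\]
For large $U$, this is a transition profile in $\mathcal B_{2/\pi}$ with
$0\leq2\rho\leq1$. It satisfies the other two inequalities
of~\eqref{eq:corridor}, with $w=\pi a/\kappa$, up to an error of at most
\[
 \sup_{u\in\R}\ \bigl(1-\beta(u/U)\bigr)\,\Theta(-|u|/2).
\]
This error tends to zero as $U\to\infty$. Apply
Theorem~\ref{thm:profiles}(c) to $\rho$, and then use the diagonal
argument with $\kappa\uparrow1$ and $U\to\infty$.
\end{proof}

\section{Conclusion}

Amir's model showed that a sudden rise in accuracy does not require
feature learning. Theorem~\ref{thm:grok} shows that it does not require
distribution shift either, and that it can be accompanied by a long
plateau and a sharp fall of the population risk.

The two kinds of sharpness nevertheless differ. Accuracy can jump at one
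instant, whereas the risk needs a time of order $T/\log T$.
Theorems~\ref{thm:profiles} and~\ref{thm:width} describe exactly what it
can do in that time, and so complete the answer to Problem~\ref{prob}.
For squared-loss gradient flow with bounded risk, bounded initial loss
and a bounded evaluation Jacobian, a fall of the risk on a shorter scale
implies that the Jacobians have changed during training.

\subsection{Further questions}

Our features are built for the purpose. We do not know how sharp a
transition can be for Gaussian designs, or for the tangent kernels of
standard architectures. The speed limit uses the quadratic form of the
loss, and we make no claim about logistic loss. Finally, Amir's question
about the concentration of margin crossing times for evolving kernels is
not settled here.

\appendix

\section{Notation}

\begin{center}\small
\begin{tabular}{ll}
\hline
$T$, $\ell$, $N$ & Transition time, $\log T$, and $T^\gamma$\\
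$\Loss$, $\Risk$, $A$, $m$ & Training loss, risk, accuracy, and margin\\
$\Lambda$ & The normalization $\norm{J_E}^2\Loss(\theta(0))$\\
$\mathcal B_\sigma$ & Entire functions of type at most $\sigma$, bounded on $\R$\\
$\beta$, $\Theta$ & Band-limited bump and step\\
$f$, $p$, $\rho$ & Admissible curve, its spectral approximation, and risk profile\\
$K$, $c$, $B$, $D$ & Kernel, target, readout, and sampling weights of the slow system\\
$\mathfrak a(\delta)$ & Solution of $L(a)=\delta/(1-\delta)$\\
\hline
\end{tabular}
\end{center}

\end{document}
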